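\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newcommand{\tX}{\tilde{\bm{X}}}
\newcommand{\tY}{\tilde{\bm{Y}}}
\newcommand{\tS}{\tilde{\bm{S}}}
\newcommand{\tZ}{\tilde{\bm{Z}}}

\begin{document}

\title{A Short Proof of Linear Convergence for Learned Proximal
Operator Methods in Massive Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolded proximal networks can perform joint activity detection and channel
estimation (JADCE) with few layers. Zou, Zhou, Shi, and Chen proved that one
such network, built on the minimax concave penalty (MCP), produces no false
positives and converges linearly. Their proof needs a separate support theorem,
a weak convexity inequality, a bound on generalized gradients, and a recursion
for the worst-case sum of the row errors. In this paper, we obtain both
conclusions from a single induction of a few lines, which compares the error of
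each row with an explicit scalar sequence. The argument uses only two facts
about the activation function: it erases entries below the threshold, and it
moves no entry by more than the threshold. The thresholds, the sparsity
condition, and the rate are unchanged, while the constants improve. In
particular, the leading factor drops from the sparsity level $s$ to $\sqrt{s}$.
An exactly solvable example shows that the sparsity condition cannot be omitted
and that the noiseless bound is attained in the soft-thresholding limit.
\end{abstract}

\section{Introduction}
In grant-free random access, a base station (BS) observes the superimposed
signatures of a few active devices drawn from a large population. It must
identify these devices and estimate their channels. This task, known as joint
activity detection and channel estimation (JADCE), amounts to recovering a
row-sparse matrix from noisy linear measurements. One way to solve it quickly is
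to unfold a thresholding algorithm into a neural network, as in the learned
iterative shrinkage thresholding algorithm (LISTA) \cite{gregor}.

The convergence theory of such networks follows a common pattern. The authors in
\cite{chen} proved a linear rate for LISTA by first excluding false positives
and then deriving a recursion for the worst-case $\ell_1$ error. Their analysis
was adapted to analytic weights in \cite{liu} and to row or block sparsity in
\cite{shi,fu,hauffen}, and it is followed in the recent lecture notes
\cite{melnyk}. The authors in \cite{yang} treated non-convex penalties for a
single measurement vector. For JADCE, the authors in \cite{zou} introduced the
network LPOMCP-GS, which is based on the minimax concave penalty (MCP)
\cite{zhang}, and established its linear convergence. To handle the
non-convexity, they added a weak convexity inequality to the first stage and an
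estimate of generalized gradients to the second. A different network, with
row-wise activation and momentum, was later studied in \cite{zou2}.

A more direct technique is available for classical thresholding algorithms. The
authors in \cite{jiao} controlled the support and the $\ell_\infty$ error in one
induction. They considered soft and hard thresholding of a single vector with
prescribed geometric thresholds, and mentioned MCP as a possible extension.
Describing a thresholding function by its dead zone and its largest displacement
is also an established idea \cite{zeng,hu}. Our proof uses both ideas, and
\cite{jiao} is its closest predecessor.

In this paper, we show that an induction of this kind, applied to rows, proves
Theorems 1 and 2 of \cite{zou} together and at full strength. The observation is
that the summed error need not be propagated, even though the thresholds of
\cite{zou} are defined through it. A bound on each row already controls the next
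threshold, and the threshold controls each row of the next layer. This removes
the separate support theorem, the variational analysis, and the recursion
between suprema. It also improves the constants, and we give an example in which
the resulting bound is an equality.

\section{System Model and Problem Formulation}
\subsection{System Model}
Let $N$ devices use signatures of length $L<N$, stored as the columns of
$\bm S\in\mathbb C^{L\times N}$, and let the BS have $M$ antennas. After real
and imaginary parts are stacked, the received signal is
\begin{equation}\label{model}
\tY=\tS\tX^*+\tZ,\qquad
\tS=\begin{bmatrix}
\operatorname{Re}\bm S&-\operatorname{Im}\bm S\\
\operatorname{Im}\bm S&\operatorname{Re}\bm S
\end{bmatrix},
\end{equation}
where $\tX^*\in\mathbb R^{2N\times M}$ holds the channels of the active devices
and $\tZ\in\mathbb R^{2L\times M}$ is noise. We write $\Omega$ for the index set
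of the nonzero rows of $\tX^*$, and
$\|\bm X\|_{2,1}=\sum_i\|\bm X_{i,:}\|_2$. Given an integer $s\ge1$ and numbers
$\mu_x>0$ and $\epsilon\ge0$, the class $\mathcal X$ consists of all pairs
$(\tX^*,\tZ)$ with
\begin{equation}\label{class}
|\Omega|\le s,\qquad \max_i\|\tX^*_{i,:}\|_2\le\mu_x,\qquad
\|\tZ\|_F\le\epsilon .
\end{equation}

\subsection{Problem Formulation}
LPOMCP-GS starts from $\tX^0=\bm 0$ and computes
\begin{equation}\label{net}
\tX^{k+1}=P_{\theta_k,\eta_k}\big(\tX^k+\bm B^k(\tY-\tS\tX^k)\big).
\end{equation}
The activation function acts on each entry. For $\theta,\eta\ge0$ with
$2\theta\eta\le1$, it is the firm thresholding rule \cite{gao}
\begin{equation}\label{act}
P_{\theta,\eta}(u)=
\begin{cases}
0,&|u|\le\theta,\\[2pt]
\dfrac{u-\theta\operatorname{sign}(u)}{1-2\theta\eta},
 &\theta<|u|\le\frac1{2\eta},\\[6pt]
u,&|u|>\frac1{2\eta}.
\end{cases}
\end{equation}
We include the end cases $2\theta\eta=1$ (hard thresholding) and $\eta=0$ (soft
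thresholding, with $\frac1{2\eta}=\infty$). Rule \eqref{act} is the proximal
operator of the MCP $g_\eta(x)=\int_0^{|x|}(1-2\eta t)_+\,dt$. Indeed,
$\theta g_\eta(x)+\frac12(x-u)^2$ is convex in $x$. It is minimized at $0$ if
$|u|\le\theta$, and otherwise at the solution of
$x+\theta\operatorname{sign}(x)(1-2\eta|x|)_+=u$.

We assume that there are $\phi,\mu_B>0$ such that, for all $k$ and $i\ne j$,
\begin{equation}\label{weights}
\bm B^k_{i,:}\tS_{:,i}=1,\quad
|\bm B^k_{i,:}\tS_{:,j}|\le\phi,\quad
\|\bm B^k_{i,:}\|_2\le\mu_B,
\end{equation}
and that the thresholds are
\begin{equation}\label{thr}
\theta_k=\phi\sup_{(\tX^*,\tZ)\in\mathcal X}\|\tX^k-\tX^*\|_{2,1}
+\mu_B\epsilon\le\frac1{2\eta_k}.
\end{equation}
Equation \eqref{thr} is the threshold rule of \cite{zou}, whose constant
$\alpha=\lim_{x\downarrow0}g_\eta(x)/x$ equals $1$. Condition \eqref{weights} is
weaker than its counterpart in \cite{zou}, where $\phi$ is as small as possible,
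$\bm B^k$ has minimal norm, and $\|\bm B^k\|_{2,1}\le\mu_B$. The smallest $\phi$
is positive, because $L<N$ rules out $\bm B^k\tS=\bm I$. Our goal is to bound
$\|\tX^k-\tX^*\|_F$ uniformly over $\mathcal X$.

\section{Proposed Convergence Analysis}
In this section, we state a bound on the error of each row, deduce linear
convergence from it, and record some further consequences. The proofs are given
in the Appendix.

\subsection{Row-Wise Error Bound}
Define $q=\phi(s\sqrt M+s-1)$ and the scalar sequence
\begin{equation}\label{radius}
r_0=\mu_x,\qquad r_{k+1}=q\,r_k+(1+\sqrt M)\mu_B\epsilon .
\end{equation}

\textbf{Theorem 1.}
Assume \eqref{weights} and \eqref{thr}. For every pair in $\mathcal X$, every
layer $k\ge0$, and every row $i$,
\begin{equation}\label{inv}
\|\tX^k_{i,:}-\tX^*_{i,:}\|_2\le r_k\,\mathbf 1_{\{i\in\Omega\}}.
\end{equation}

For $i\notin\Omega$, inequality \eqref{inv} says that $\tX^k_{i,:}=\bm 0$. This
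is the no-false-positive property of \cite[Theorem 1]{zou}, and it needs no
restriction on $q$.

\subsection{Linear Convergence}
\textbf{Theorem 2.}
Assume \eqref{weights}, \eqref{thr}, and $q<1$. For every pair in $\mathcal X$
and every $k\ge0$,
\begin{equation}\label{main}
\|\tX^k-\tX^*\|_F\le\sqrt s\,\mu_x\exp(-c_1k)+c_2\epsilon,
\end{equation}
where
\begin{equation*}
c_1=-\log q>0,\qquad c_2=\frac{\sqrt s\,(1+\sqrt M)\mu_B}{1-q}>0 .
\end{equation*}

Theorem 2 contains \cite[Theorem 2]{zou}. The bound proved there has the same
$c_1$, the leading factor $s\mu_x$, and the noise term
$(1+s\sqrt M)\mu_B\epsilon/(1-q)$. Neither term of \eqref{main} is larger, since
$\sqrt s\le s$ and
\begin{equation*}
1+s\sqrt M-\sqrt s\,(1+\sqrt M)=(\sqrt s-1)(\sqrt{sM}-1)\ge0 .
\end{equation*}
The condition $q<1$ is not a new hypothesis. It is left out of the statement in
\cite{zou} but imposed in the proof, in the form
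$\phi s\sqrt M+\phi s-\phi<1$. Section IV shows that the statement is false
without it.

\subsection{Further Consequences}
First, \eqref{inv} also excludes missed detections. Whenever
$r_k<\min_{i\in\Omega}\|\tX^*_{i,:}\|_2$, the nonzero rows of $\tX^k$ are
exactly those in $\Omega$.

Second, the supremum in \eqref{thr} need not be computed. The proof uses its
value only through the inequalities
\begin{equation*}
\phi\|\tX^k-\tX^*\|_{2,1}+\mu_B\epsilon\le\theta_k\le s\phi r_k+\mu_B\epsilon .
\end{equation*}
By the induction hypothesis, the explicit choice
$\theta_k=s\phi r_k+\mu_B\epsilon$ satisfies both. Theorems 1 and 2 therefore
hold for this choice as well, provided that $2\theta_k\eta_k\le1$.

Third, suppose that \eqref{act} is applied to the norm of each row, keeping its
direction, as in \cite{zou2}. Rows of norm at most $\theta_k$ are still erased,
and every row moves by at most $\theta_k$. The same proof then applies to
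\eqref{net} with $1$ in place of $\sqrt M$, and gives the known rate
$(2s-1)\phi$ \cite{shi,zou2}.

\section{Tightness Results}
We test the bounds on the regular simplex, a standard extremal example for
coherence conditions (see, e.g., \cite{cai}). The proofs of Theorems 1 and 2 do
not depend on this section.

Let $N=L+1\ge s$, and let the columns of $\bm S$ be real unit vectors with
pairwise inner products $-1/L$. Take $\bm B^k=\tS^{\mathrm T}$, $\phi=1/L$,
$\mu_B=2N$, and $\epsilon=0$. Let $\tX^*$ have all entries equal to
$\mu_x/\sqrt M$ in its first $s$ rows, and zeros elsewhere.

These weights also meet the stricter requirements of \cite{zou}. To see this,
let $\bm B\tS$ have unit diagonal. The columns of $\bm S$ sum to zero, so each
row of $\bm B\tS$ has $L$ off-diagonal entries that sum to $-1$. Hence $\phi$
cannot be less than $1/L$. Moreover, each row of $\bm B$ has norm at least $1$,
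so $\|\bm B\|_2^2\ge\|\bm B\|_F^2/(2L)\ge N/L$. The matrix $\tS^{\mathrm T}$
attains all of these bounds.

\textbf{Proposition 1.}
In this example, let the thresholds satisfy \eqref{thr}.
\begin{enumerate}
\item[(a)] If $q\ge1$, then $\tX^k=\bm 0$ for all $k$, for every admissible
choice of the $\eta_k$.
\item[(b)] If $q<1$ and all $\eta_k=0$, then $\tX^k=(1-q^k)\tX^*$ for all $k$.
\end{enumerate}

Part (a) shows that convergence can fail already at $q=1$, for instance when
$M=4$ and $L=3s-1$. Part (b) gives equality in \eqref{inv} and \eqref{main} at
every layer. Thus neither the rate $q$ nor the factor $\sqrt s\,\mu_x$ can be
reduced over the parameter range of Theorem 2. We do not claim that $c_2$ is
optimal.

\section{Conclusions}
In this paper, we derived the no-false-positive property and the linear
convergence of LPOMCP-GS from one row-wise induction. The proof keeps the
original thresholds and rate, needs no variational analysis, and yields smaller
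constants. Like the original result, it concerns parameters that satisfy the
stated conditions, and it does not assert that training finds them.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem 1}
On the three ranges in \eqref{act}, the displacement $|P_{\theta,\eta}(u)-u|$
equals $|u|$, $\theta\frac{1-2\eta|u|}{1-2\eta\theta}$, and $0$, respectively.
Hence it never exceeds $\theta$.

We prove \eqref{inv} by induction on $k$, for all pairs in $\mathcal X$ at once.
For $k=0$, it follows from \eqref{class}. If it holds at layer $k$, then
\eqref{thr} gives
\begin{equation}\label{upper}
\theta_k\le s\phi r_k+\mu_B\epsilon .
\end{equation}
Fix a pair and put $\bm E=\tX^k-\tX^*$. The input of the activation in
\eqref{net} is $\tX^*+\bm V$, where
$\bm V=(\bm I-\bm B^k\tS)\bm E+\bm B^k\tZ$. By \eqref{weights} and \eqref{thr},
\begin{equation}\label{interf}
\|\bm V_{i,:}\|_2\le\phi\sum_{j\ne i}\|\bm E_{j,:}\|_2+\mu_B\epsilon
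\le\theta_k .
\end{equation}
If $i\notin\Omega$, row $i$ of the input is $\bm V_{i,:}$, so the activation
erases it. If $i\in\Omega$, the sum in \eqref{interf} has at most $s-1$ nonzero
terms, and the activation moves each of the $M$ entries of the row by at most
$\theta_k$. Using \eqref{upper}, we obtain
\begin{align*}
\|\tX^{k+1}_{i,:}-\tX^*_{i,:}\|_2
&\le(s-1)\phi r_k+\mu_B\epsilon+\sqrt M\,\theta_k\\
&\le q\,r_k+(1+\sqrt M)\mu_B\epsilon=r_{k+1}.
\end{align*}
This is \eqref{inv} at layer $k+1$. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}
By \eqref{inv}, we have $\|\tX^k-\tX^*\|_F\le\sqrt s\,r_k$. Since $0<q<1$,
\eqref{radius} gives $r_k\le\mu_xq^k+(1+\sqrt M)\mu_B\epsilon/(1-q)$.
\hfill$\blacksquare$

\subsection{Proof of Proposition 1}
The rows outside $\Omega$ vanish by Theorem 1. Suppose that $\tX^k=(1-t)\tX^*$
with $0\le t\le1$, which holds for $k=0$ with $t=1$. On $\Omega\times\Omega$,
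all off-diagonal entries of $\bm I-\bm B^k\tS$ equal $\phi$. Hence every input
entry in a row of $\Omega$ equals
\begin{equation*}
u=\big(1-(s-1)\phi t\big)\mu_x/\sqrt M\ge0 .
\end{equation*}
Our pair belongs to $\mathcal X$, so \eqref{thr} gives
$\theta_k\ge s\phi t\mu_x$. Therefore
\begin{equation}\label{exact}
u-\theta_k\le(1-qt)\mu_x/\sqrt M .
\end{equation}
In case (a), the induction hypothesis is $t=1$. Then $0\le u\le\theta_k$, and so
$\tX^{k+1}=\bm 0$. In case (b), the induction hypothesis is $t=q^k$. Then
$r_k=t\mu_x$, and \eqref{upper} forces equality in \eqref{exact}. Soft
thresholding returns $u-\theta_k>0$, and so $\tX^{k+1}=(1-q^{k+1})\tX^*$.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{gregor} K. Gregor and Y. LeCun, ``Learning fast approximations of
sparse coding,'' in \emph{Proc. ICML}, 2010.

\bibitem{chen} X. Chen, J. Liu, Z. Wang, and W. Yin, ``Theoretical linear
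convergence of unfolded ISTA and its practical weights and thresholds,'' in
\emph{Proc. NeurIPS}, 2018, arXiv:1808.10038.

\bibitem{liu} J. Liu, X. Chen, Z. Wang, and W. Yin, ``ALISTA: Analytic weights
are as good as learned weights in LISTA,'' in \emph{Proc. ICLR}, 2019.

\bibitem{shi} Y. Shi, H. Choi, Y. Shi, and Y. Zhou, ``Algorithm unrolling for
massive access via deep neural network with theoretical guarantee,''
arXiv:2106.10426, 2021.

\bibitem{fu} R. Fu, V. Monardo, T. Huang, and Y. Liu, ``Theoretical linear
convergence of deep unfolding network for block-sparse signal recovery,''
arXiv:2111.09801, 2021.

\bibitem{hauffen} J. C. Hauffen, P. Jung, and N. M\"ucke, ``Algorithm unfolding
for block-sparse and MMV problems with reduced training overhead,''
arXiv:2209.14139, 2022.

\bibitem{melnyk} O. Melnyk and S. Neumayer, ``Data-driven regularization for
inverse problems,'' lecture notes, Sec. 8.1, arXiv:2610.40048, 2026.

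\bibitem{yang} C. Yang, Y. Gu, B. Chen, H. Ma, and H. C. So, ``Learning proximal
operator methods for nonconvex sparse recovery with theoretical guarantee,''
\emph{IEEE Trans. Signal Process.}, vol. 68, 2020.

\bibitem{zou} Y. Zou, Y. Zhou, Y. Shi, and X. Chen, ``Learning proximal operator
methods for massive connectivity in IoT networks,'' in \emph{Proc. IEEE
GLOBECOM}, 2021, arXiv:2112.02830.

\bibitem{zhang} C.-H. Zhang, ``Nearly unbiased variable selection under minimax
concave penalty,'' \emph{Ann. Statist.}, vol. 38, no. 2, pp. 894--942, 2010.

\bibitem{zou2} Y. Zou, Y. Zhou, X. Chen, and Y. C. Eldar, ``Proximal
gradient-based unfolding for massive random access in IoT networks,''
arXiv:2212.01839, 2022.

\bibitem{jiao} Y. Jiao, B. Jin, and X. Lu, ``Iterative soft/hard thresholding
with homotopy continuation for sparse recovery,'' \emph{IEEE Signal Process.
Lett.}, 2017, arXiv:1704.03121.

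\bibitem{zeng} J. Zeng, S. Lin, and Z. Xu, ``Sparse solution of underdetermined
linear equations via adaptively iterative thresholding,'' arXiv:1310.3954, 2013.

\bibitem{hu} Y. Hu, X. Hu, and X. Yang, ``On convergence of iterative
thresholding algorithms to approximate sparse solution for composite nonconvex
optimization,'' \emph{Math. Program.}, vol. 211, pp. 181--206, 2025.

\bibitem{gao} H.-Y. Gao and A. G. Bruce, ``WaveShrink with firm shrinkage,''
\emph{Statist. Sinica}, vol. 7, pp. 855--874, 1997.

\bibitem{cai} T. T. Cai, L. Wang, and G. Xu, ``Stable recovery of sparse signals
and an oracle inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7,
2010.

\end{thebibliography}
\end{document}
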